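# Discrete minimax estimation under every order of monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the $L_1$ minimax risk for $\ell$-monotone densities on $\{1,\dots,k\}$ from $n$ samples, within universal constant factors, for all $n$, $k$ and $1\le\ell\le\infty$. The case of fixed $\ell$ settles a conjecture of Devroye and Reddad. When $\ell\to\infty$ and $n/\log k\to\infty$, we also find the exact asymptotic constant, outside one critical window of support sizes.

## 1. Introduction

In shape-constrained density estimation, one observes independent samples from a density about which only a qualitative property is known. The *$\ell$-monotone* densities, whose first $\ell$ derivatives or differences alternate in sign, form a classical hierarchy of such constraints. It starts with the non-increasing densities ($\ell=1$) and the non-increasing convex densities ($\ell=2$). It ends with the completely monotone densities ($\ell=\infty$), which include all mixtures of exponential or geometric laws. We ask how the best worst-case error changes along this hierarchy.

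The study of monotone densities goes back to Grenander [16], and Birgé [5, 6] found their $L_1$ minimax rate. Recent estimators for the lowest orders appear in [3, 9]. For continuous densities of a fixed order $\ell$, Balabdaoui and Wellner [2] developed the pointwise theory, and Gao and Wellner [13] obtained the Hellinger rate $n^{-\ell/(2\ell+1)}$ for the maximum likelihood estimate. Efficient piecewise-polynomial estimates were given by Chan, Diakonikolas, Servedio and Sun [8] and by Acharya, Diakonikolas, Li and Schmidt [1]. Gao, Li and Wellner [12] determined the order of the metric entropy of bounded completely monotone functions.

In the discrete setting, Giguelay [14] studied least squares estimation of a fixed $\ell$-monotone density. The closest work to ours is that of Devroye and Reddad [11]. They found the minimax rate on $\{1,\dots,k\}$, jointly in $n$ and $k$, for $\ell=1$ and $\ell=2$. They conjectured a formula for each fixed $\ell$, with constants depending on $\ell$.

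In this work, we find the rate for all orders at once, with constants independent of all three parameters. This proves the conjecture and also covers growing and infinite orders, where the rate has a different form. For those orders we further obtain the risk within a factor $1+o(1)$. For example, for completely monotone densities with $k=n$, it is asymptotic to $(\log n)/\sqrt{2\pi^3n}$.

Exact constants of this kind are known for band-limited and analytic classes, through the work of Ibragimov and Khasminskii [18] and Guerre and Tsybakov [17]. They are also known for unrestricted densities on a fixed finite set [19]. Our proofs show that, on a logarithmic scale, a class of high order of monotonicity behaves like a band-limited class.

## 2. Preliminaries and summary

Let $k\ge2$, $[k]=\{1,\dots,k\}$ and $\nabla f(x)=f(x)-f(x+1)$. A *density* is a probability vector on $[k]$, and we write $f(I)=\sum_{x\in I}f(x)$. For $\ell\in\{1,2,\dots,\infty\}$, let $\mathcal F_{k,\ell}$ be the class of densities satisfying
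$$\nabla^jf(x)\ge0\qquad\text{for all integers }0\le j\le\ell\text{ and }1\le x\le k-j.$$
The two classes treated in [11] are $\mathcal F_{k,1}$ and $\mathcal F_{k,2}$. As in that paper, an estimate $\hat f_n$ is any $\mathbb R^k$-valued function of $n$ independent samples from $f$, and the *minimax risk* in total variation is
$$\mathcal R_n(\mathcal F)=\inf_{\hat f_n}\sup_{f\in\mathcal F}\tfrac12\,\mathbf E\|\hat f_n-f\|_1 .$$
Logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

Our results are expressed through two increasing functions of a frequency $\omega>0$:
$$\Phi_\ell(\omega)=\prod_{j=1}^{\ell}\Big(1+\frac{\omega^2}{j^2}\Big)^{1/2},\qquad D(\omega)=\frac\omega\pi\log\Big(1+\frac{\pi(k-1)}{\omega}\Big).$$
Informally, $1/\Phi_\ell(\omega)$ is the largest relative amplitude with which an $\ell$-monotone density can oscillate at frequency $\omega$ in $\log x$. The quantity $D(\omega)$ counts the degrees of freedom below that frequency. Let $\omega_*$ be the unique solution of $D(\omega)\Phi_\ell(\omega)^2=n$, and set
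$$\rho=\rho(n,k,\ell)=\sqrt{\frac{D(\omega_*)}{n}}=\frac1{\Phi_\ell(\omega_*)}.$$

**Theorem 2.1.** *There is a universal constant $C$ such that, for all $n\ge1$, $k\ge2$ and $1\le\ell\le\infty$,*
$$\frac1C\le\frac{\mathcal R_n(\mathcal F_{k,\ell})}{\rho(n,k,\ell)}\le C.$$

**Theorem 2.2.** *Consider a sequence of triples $(n,k,\ell)$ along which either*

*(i) $k/\omega_*\to0$, or*

*(ii) $\ell\to\infty$, $\omega_*\to\infty$ and $k/\omega_*\to\infty$.*

*Then*
$$\mathcal R_n(\mathcal F_{k,\ell})\sim\frac{\rho(n,k,\ell)}{\sqrt{2\pi}}.$$

The following explicit forms are derived in Appendix B.

**Corollary 2.3.** *For integers $s\ge1$, let*
$$r_s=\sqrt s\,\bigg(\frac1n\log\Big(2+\frac{k}{s\,n^{1/(2s+1)}}\Big)\bigg)^{s/(2s+1)}.$$
*Then, for all $n,k,\ell$,*
$$\mathcal R_n(\mathcal F_{k,\ell})\asymp\min\Big\{1,\ \sqrt{k/n},\ \inf_{1\le s\le\ell}r_s\Big\}.$$

**Corollary 2.4** (the conjecture of [11])**.** *Fix $\ell<\infty$ and let $y=k/n^{1/(2\ell+1)}$. Within factors depending only on $\ell$, the risk $\mathcal R_n(\mathcal F_{k,\ell})$ equals*
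$$\begin{cases}\sqrt{k/n}&\text{if }y\le2,\\ \big((\log_2y)/n\big)^{\ell/(2\ell+1)}&\text{if }2\le y\le2^n,\\ 1&\text{if }y\ge2^n.\end{cases}$$

**Corollary 2.5.** *Suppose that $\Lambda=\log(n/\log k)\to\infty$.*

*(a) If $k/\log n\to\infty$, then*
$$\mathcal R_n(\mathcal F_{k,\infty})\sim\sqrt{\frac{\log(n/\log k)\,\log(k/\log n)}{2\pi^3n}}.$$

*(b) If $k\ge n$, $\ell\to\infty$ and $\ell=o(\Lambda)$, then*
$$\mathcal R_n(\mathcal F_{k,\ell})\sim\sqrt{\frac{\ell}{2\pi^2e}}\,\Big(\frac{\log k}{n}\Big)^{\ell/(2\ell+1)}.$$

*(c) If $k\ge n$ and $\Lambda/\ell\to b\in(0,\infty)$, then $\mathcal R_n(\mathcal F_{k,\ell})\sim\sqrt{u\ell\log k/(2\pi^2n)}$, where $u>0$ solves $\log(1+u^2)+2u\arctan(1/u)=b$.*

We will use a few elementary estimates. By concavity of the logarithm, and since $\pi(k-1)\ge k$,
$$\tfrac1\pi\,\omega\log(1+k/\omega)\le D(\omega)\le\omega\log(1+k/\omega)\le k.\tag{1}$$
For every integer $1\le s\le\ell$,
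$$(\omega/s)^s\le\Phi_s(\omega)\le\Phi_\ell(\omega)\le\Phi_s(\omega)\,e^{\omega^2/(2s)}.\tag{2}$$
If $\omega\ge1$, $s=\min(\ell,\lfloor\omega\rfloor)$ and $0\le\lambda\le1$, then
$$\Phi_\ell(\omega)\le(30\,\omega/s)^s,\qquad \Phi_\ell(\lambda\omega)\le\Big(\frac{1+\lambda^2}2\Big)^{s/2}\Phi_\ell(\omega).\tag{3}$$
For the first bound, note that $\Phi_s(\omega)\le(\sqrt2\,\omega)^s/s!\le(\sqrt2e\,\omega/s)^s$, and that $\omega^2/(2s)\le2s$ when $s<\ell$. For the second, apply the inequality $1+\lambda^2z\le\frac12(1+\lambda^2)(1+z)$, valid for $z\ge1$, to the first $s$ factors. Recall also that $\Phi_\infty(\omega)^2=\sinh(\pi\omega)/(\pi\omega)$.

Our upper bounds start from a finite-interval version of the spline representation of Lefèvre and Loisel [20]; see also [14].

**Lemma 2.6.** *Let $f\in\mathcal F_{k,\ell}$, $1\le s\le\ell$ and $s<k$. Then $f=P+\sum_{m=1}^{k-s}\lambda_mg_m$, where $P$ is a polynomial of degree less than $s$, $\lambda_m\ge0$, $\sum_m\lambda_m\le1$, and $g_m$ is the density*
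$$g_m(x)=\binom{m-x+s-1}{s-1}\binom{m+s-1}{s}^{-1}\mathbf 1\{x\le m\}.$$

*Proof.* Iterating the identity $\nabla^jf(x)=\nabla^jf(k-j)+\sum_{y=x}^{k-j-1}\nabla^{j+1}f(y)$ gives
$$f(x)=\sum_{j=0}^{s-1}\binom{k-x}{j}\nabla^jf(k-j)+\sum_{m=x}^{k-s}\binom{m-x+s-1}{s-1}\nabla^sf(m).$$
All terms are non-negative on $[k]$, so summing over $x$ gives $\sum_m\lambda_m\le1$. ∎

Finally, we need the mean central limit theorem in the form proved by Goldstein [15]. It states that the Wasserstein-1 distance between the standardized sum of $n$ i.i.d. variables $\xi_i$ of variance $\sigma^2$ and the standard normal law is at most $\mathbf E|\xi_1-\mathbf E\xi_1|^3/(\sigma^3\sqrt n)$. In particular,
$$\mathbf E\Big|\frac1n\sum_{i=1}^n\xi_i-\mathbf E\xi_1\Big|\le\sigma\sqrt{\frac2{\pi n}}+\frac{2\|\xi_1\|_\infty}{n}.\tag{4}$$

## 3. Densities of arbitrary order

This section proves the upper bound of Theorem 2.1 with an explicit linear estimator. The lower bound is in Appendix A.1.

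### 3.1. A piecewise-polynomial estimator

Fix integers $s,b\ge1$. We use a geometric partition in the manner of Birgé [6]. Cut $(0,sb]$ into $b$ cells of length $s$. For each $j\ge0$, cut $(2^jsb,2^{j+1}sb]$ into $b$ cells of length $2^js$. Intersecting with $[k]$ leaves
$$M\le b\big(2+\max\{0,\log_2(k/(sb))\}\big)$$
non-empty cells.

On each cell, let $\Pi$ be the orthogonal projection, for counting measure, onto the polynomials of degree less than $s$. Our estimate is $\hat f_n=\Pi\mu_n$, where $\mu_n$ is the empirical density.

**Lemma 3.1.** *For every $g\in\mathbb R^k$, $\|\Pi g\|_1\le8s\|g\|_1$.*

*Proof.* On a cell $I$ with $N$ points, $\sum_x|\Pi(x,y)|\le\sqrt{N\,\Pi(y,y)}$. It therefore suffices to show that $\Pi(y,y)\le64s^2/N$. Since $\Pi(y,y)\le1$, we may assume that $N>8s^2$.

Let $Q$ be a polynomial of degree less than $s$ whose maximum modulus on the convex hull of $I$ is $1$. Markov's inequality [7, §5.1] gives $|Q'|\le2s^2/(N-1)\le4s^2/N$ there. Hence $|Q|\ge1/2$ on a subinterval of length $N/(8s^2)$, which contains at least $N/(16s^2)$ integers. Thus $\sum_{x\in I}Q(x)^2\ge N/(64s^2)$. The claim follows because $\Pi(y,y)=\sup_QQ(y)^2/\sum_{x\in I}Q(x)^2$. ∎

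### 3.2. The risk of the estimator

**Proposition 3.2.** *If $s\le\ell$, $s<k$ and $f\in\mathcal F_{k,\ell}$, then*
$$\mathbf E\|\hat f_n-f\|_1\le(18/b)^s+3\sqrt{sM/n}.$$

*Proof.* We first bound the bias. The density $g_m$ of Lemma 2.6 is a polynomial of degree less than $s$ on every cell, except possibly the cell $I=\{a+1,\dots,a+|I|\}$ containing $m$. If $I$ is among the first $b$ cells, then every function on $I$ is such a polynomial. Otherwise $|I|\le a/b$ and $s\le a/b$, so
$$g_m(I)=\prod_{i=0}^{s-1}\frac{m-a+i}{m+i}\le\Big(\frac{|I|+s}{a}\Big)^s\le(2/b)^s.$$
By Lemmas 2.6 and 3.1, $\|f-\Pi f\|_1\le(1+8s)(2/b)^s\le(18/b)^s$.

The first cell contributes at most $\sqrt{s/n}$ to $\mathbf E\|\hat f_n-\Pi f\|_1$, since $\Pi$ is the identity there. Any other cell $I$ has a predecessor $I^-$, and $|I|\max_If\le2f(I^-)$ by monotonicity. Moreover,
$$\sum_{x\in I}\operatorname{Var}\hat f_n(x)\le\frac1n\sum_{x,y\in I}\Pi(x,y)^2f(y)\le\frac sn\max_If.$$
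So $I$ contributes at most $\sqrt{2sf(I^-)/n}$. By the Cauchy–Schwarz inequality, the total is at most $\sqrt{s/n}+\sqrt{2sM/n}$. ∎

*Proof of the upper bound in Theorem 2.1.* If $\omega_*\le1$, then $\rho\ge1/\Phi_\infty(1)>1/2$, and any fixed density serves as an estimate. If $\omega_*\ge k$, then $\rho\asymp\sqrt{k/n}$ by (1), and $\mu_n$ suffices.

Otherwise, take $s=\min(\ell,\lfloor\omega_*\rfloor)$ and $b=\lceil540\,\omega_*/s\rceil$. By (3), $(18/b)^s\le\rho$. Since $\omega_*\le sb\le541\,\omega_*$, (1) gives
$$sM\lesssim\omega_*\log(1+k/\omega_*)\lesssim n\rho^2.$$
Now apply Proposition 3.2. ∎

## 4. Densities of large order

We now prove the upper bound of Theorem 2.2; the lower bound is in Appendix A.2. The estimator of Section 3 loses constant factors in both its dimension and its variance. We remove the two losses in turn.

### 4.1. A trigonometric approximation

Fix integers $s\ge2$ and $N\ge1$, and real numbers $a\ge\Omega\ge2$ with $a<k$. Put $h=2\pi N/\Omega$, and define the blocks
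$$I_j=[k]\cap\big(ae^{(j-1)h},ae^{jh}\big],\qquad1\le j\le M=\lceil h^{-1}\log(k/a)\rceil.$$
Empty blocks are ignored. Let $V_j\subseteq\mathbb R^{I_j}$ be spanned by the polynomials of degree less than $s$ and the functions
$$x^{-1}\cos(2\pi\nu h^{-1}\log x),\qquad x^{-1}\sin(2\pi\nu h^{-1}\log x),\qquad0\le\nu\le N.$$
Its dimension is at most $s+2N+1$. Write $\operatorname{dist}(f,V_j)$ for the $L_1$ distance from $f|_{I_j}$ to $V_j$.

**Proposition 4.1.** *If $s\le\ell$, $s<k$ and $f\in\mathcal F_{k,\ell}$, then*
$$\sum_{j=1}^M\operatorname{dist}(f,V_j)\le\frac{8Ns}{\Phi_s(\Omega)}\exp\Big(\frac{2s(s+\Omega)}a\Big).$$

*Proof.* By Lemma 2.6, it suffices to treat $g_m$. Put $T=m+1$. Then $g_m$ agrees with a polynomial of degree less than $s$ for $x\le T$, and vanishes for $x\ge T$. Only a block with $ae^{(j-1)h}<T<ae^{jh}$ can contribute. Call this block $I$, and its space $V$.

For $2\le p\le s$, define
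$$\kappa_p(t)=pe^t(1-e^t)^{p-1}\mathbf 1\{t\le0\},\qquad G_p(x)=\frac{\kappa_p(\log(x/T))}{x}=\frac{p\,(T-x)_+^{p-1}}{T^p}.$$
The beta integral gives $\int\kappa_p(t)e^{\mathrm i\tau t}dt=\prod_{j=1}^p(1+\mathrm i\tau/j)^{-1}$, which has modulus $1/\Phi_p(\tau)$.

Consider the continuous periodic function $\bar\kappa_p(t)=\sum_{i\in\mathbb Z}\kappa_p(t+ih)$. For $x\in I$, we have $t=\log(x/T)\in(-h,h)$, so the terms with $i\ge1$ vanish. Each term with $i\le-1$, divided by $x$, equals $pe^{ih}T^{-1}(1-xe^{ih}/T)^{p-1}$. Therefore $x^{-1}\bar\kappa_p(\log(x/T))-G_p(x)$ is a polynomial of degree less than $s$ on $I$.

The $\nu$-th Fourier coefficient of $\bar\kappa_p$ has modulus $1/(h\Phi_p(2\pi|\nu|/h))$. For $\tau\ge\Omega\ge2$, the first two factors of the product give $\Phi_p(\tau)\ge\Phi_p(\Omega)\tau^2/(2\Omega^2)$. Truncating the Fourier series at $|\nu|\le N$ thus has uniform error at most
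$$\frac1\pi\int_\Omega^\infty\frac{d\tau}{\Phi_p(\tau)}\le\frac{\Omega}{\Phi_p(\Omega)}.$$
Since $\Omega\sum_{x\in I}1/x\le\Omega(h+1/a)\le8N$, we obtain
$$\operatorname{dist}(G_p,V)\le8N/\Phi_p(\Omega).\tag{5}$$

It remains to pass from the $G_p$ to $g_m$. Expand
$$v(v+1)\cdots(v+s-2)=\sum_{r=0}^{s-2}\alpha_rv^{s-1-r}.$$
Here $\alpha_r$ is the $r$-th elementary symmetric function of $1,\dots,s-2$, so $0\le\alpha_r\le(s^2/2)^r/r!$. Substituting $v=(T-x)_+$ gives
$$g_m=\sum_{r=0}^{s-2}c_rG_{s-r},\qquad c_r=\frac{s\,\alpha_rT^{s-r}}{(s-r)\,m(m+1)\cdots(m+s-1)}\le\frac s{r!}\Big(\frac{s^2}{2T}\Big)^r.$$
The inequality uses $s-r\ge2$ and $m(m+1)\cdots(m+s-1)\ge T^s/2$.

The geometric mean of the $r$ largest numbers in $\{1,\dots,s\}$ is at least $s/e$. Hence
$$\frac{\Phi_s(\Omega)}{\Phi_{s-r}(\Omega)}\le\prod_{j=s-r+1}^s\frac{s+\Omega}{j}\le\Big(\frac{e(s+\Omega)}s\Big)^r.$$
Together with (5), this yields
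$$\operatorname{dist}(g_m,V)\le\frac{8Ns}{\Phi_s(\Omega)}\exp\Big(\frac{es(s+\Omega)}{2T}\Big).$$
The result follows since $T>a$. ∎

### 4.2. A weighted projection estimator

The next result holds for arbitrary spaces and needs no shape constraint. The function $\tilde f$ will be a pilot estimate.

**Proposition 4.2.** *Let $I_1,\dots,I_M$ be disjoint subsets of $[k]$, and let each $V_j\subseteq\mathbb R^{I_j}$ be a linear space of dimension at most $d$ containing the constants. Fix $\tilde f\colon[k]\to[0,\infty)$ and $\eta\in(0,1)$, and put $B=2d/\eta$. There is an estimate $\hat f_n$ such that, for every density $f$, with $\delta=\|f-\tilde f\|_1$,*
$$\sum_j\sum_{x\in I_j}\mathbf E|\hat f_n(x)-f(x)|\le\sqrt{\frac{2dM}{\pi n}}\big(1+\eta+2B^2\sqrt\delta\big)+2B^2\Big(\frac Mn+\sum_j\operatorname{dist}(f,V_j)\Big).$$

*Proof.* Fix a block $I$ with space $V$. By Auerbach's lemma, $(V,\|\cdot\|_1)$ has a basis of unit vectors whose coordinate functionals have norm one. Let $u$ be the average of the absolute values of these vectors. Then $u$ is a density on $I$, and
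$$|v(x)|\le d\,u(x)\|v\|_1\qquad\text{for all }v\in V.$$
In particular, $u>0$. Define
$$w=\tilde f+\eta\big(\tilde f(I)+1/M\big)u\quad\text{on }I,\qquad W_I=w(I).$$
Then $w\ge\eta W_Iu/2$ and $\sum_IW_I\le(1+\eta)^2+2\delta$.

Let $(\varphi_i)$ be an orthonormal basis of $V$ for the inner product $\sum_{x\in I}g(x)g'(x)/w(x)$. Set
$$K(x,y)=\sum_i\frac{\varphi_i(x)\varphi_i(y)}{w(y)},\qquad\Gamma(x)=\sum_i\varphi_i(x)^2.$$
A unit vector $v\in V$ for this inner product has $\|v\|_1\le\sqrt{W_I}$, and so $|v(x)|\le Bw(x)/\sqrt{W_I}$. Thus $\Gamma(x)\le B^2w(x)^2/W_I$. This bound and orthonormality give
$$|K(x,y)|\le\frac{B^2w(x)}{W_I},\qquad\sum_{y\in I}K(x,y)^2w(y)=\Gamma(x),\qquad\sum_{x\in I}\frac{\Gamma(x)}{w(x)}\le d.\tag{6}$$

For $x\in I$, let
$$\hat f_n(x)=\frac1n\sum_{i=1}^nK(x,X_i)\mathbf 1\{X_i\in I\}.$$
The operator $K$ is a projection onto $V$, with $L_1$ operator norm at most $B^2$ by (6). The bias on $I$ is therefore at most $(1+B^2)\operatorname{dist}(f,V)$.

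Put $\delta_I=\sum_{y\in I}|f(y)-\tilde f(y)|$. Since $f\le w+|f-\tilde f|$, each summand of $\hat f_n(x)$ has variance at most $\Gamma(x)+(B^2w(x)/W_I)^2\delta_I$. By (4), (6) and the Cauchy–Schwarz inequality,
$$\sum_{x\in I}\mathbf E|\hat f_n(x)-\mathbf E\hat f_n(x)|\le\sqrt{\frac2{\pi n}}\big(\sqrt{dW_I}+B^2\sqrt{\delta_I}\big)+\frac{2B^2}n.$$
Sum over the blocks, using $\sum_I\sqrt{W_I}\le\sqrt M(1+\eta+\sqrt{2\delta})$ and $\sum_I\sqrt{\delta_I}\le\sqrt{M\delta}$. ∎

*Proof of the upper bound in Theorem 2.2.* In case (i), $\rho\to0$ and $n\rho^2\sim k-1$. By (4) and the Cauchy–Schwarz inequality,
$$\mathbf E\|\mu_n-f\|_1\le\sqrt{\frac{2(k-1)}{\pi n}}+\frac{2k}n=(1+o(1))\sqrt{2/\pi}\,\rho.$$

In case (ii), fix $\eta\in(0,1/2)$. Constants below may depend on $\eta$, and all bounds are uniform in $f$. Put $\Omega=(1+\eta)\omega_*$ and $s_0=\min(\ell,\lfloor\omega_*\rfloor)$, so that $s_0\to\infty$. By (3), there is $c_0>0$ with
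$$\Phi_\ell(\Omega)\ge e^{c_0s_0}/\rho,\qquad\rho\le2^{-s_0/2}.$$
Let $s=\min(\ell,\lfloor A\omega_*\rfloor)$ for a constant $A\ge1$. If $s<\ell$, then $s_0=\lfloor\omega_*\rfloor$, and (2) gives $\Phi_\ell(\Omega)\le e^{c_0s_0/2}\Phi_s(\Omega)$ once $A$ is large enough. Since $s_0\le s\le2As_0$, there is in either case a constant $c\in(0,1]$ with
$$\Phi_s(\Omega)\ge e^{cs}/\rho,\qquad\rho\le e^{-cs}.\tag{7}$$

Use the blocks of Section 4.1 with $N=\lceil s/\eta\rceil$ and $a=4(s+\Omega)/c$. Both $s$ and $a$ are $O(\omega_*)=o(k)$, and $h=O(1)$. Hence $M\sim h^{-1}\log(k/\omega_*)$. Since $n\rho^2\sim\pi^{-1}\omega_*\log(k/\omega_*)$, the choice $d=s+2N+1$ satisfies
$$dM\le(1+o(1))(1+\eta)^2n\rho^2.$$
By Proposition 4.1 and (7),
$$\sum_j\operatorname{dist}(f,V_j)=O(s^2e^{-cs/2}\rho).$$

Apply the estimator of Section 3, with the parameters chosen there for $(n,k,\ell)$, to the first $\lceil\eta n\rceil$ samples. Let $\tilde f$ be its positive part. Proposition 3.2 gives $\mathbf E\delta=O(\rho)$. Conditionally on $\tilde f$, apply Proposition 4.2 to the remaining samples. Since $B=O(s)$, (7) shows that
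$$B^2\,\mathbf E\sqrt\delta=o(1),\qquad B^2M/n=O(s^2\rho^2)=o(\rho),\qquad B^2\sum_j\operatorname{dist}(f,V_j)=o(\rho).$$
On $\{x\le a\}$, use $\mu_n$, whose expected error there is at most $\sqrt{a/n}=o(\rho)$. In total,
$$\mathbf E\|\hat f_n-f\|_1\le(1+o(1))\frac{(1+\eta)^2}{\sqrt{1-\eta}}\sqrt{\frac2\pi}\,\rho.$$
Divide by two and let $\eta\to0$. ∎

## 5. Discussion

Theorem 2.1 leaves no range of the parameters open. The exact constant remains unknown in three situations:

- in the critical window $k\asymp\omega_*$;
- for bounded $\ell$ with $k\gtrsim\omega_*$;
- for bounded $\omega_*$, where the risk does not tend to zero.

Our argument in case (ii) needs $\min(\ell,\omega_*)\to\infty$. Under that condition, raising the frequency by a factor $1+\eta$ makes the bias negligible, while changing the dimension only by a similar factor. For bounded $\ell$, bias and variance remain comparable, and we expect a less explicit constant.

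Our estimators use the value of $\ell$, and their output need not be $\ell$-monotone. It would be interesting to know whether the maximum likelihood estimate over $\mathcal F_{k,\ell}$ attains the rate $\rho$ uniformly.

## Appendix A. Lower bounds

Fix $a>0$ and put $L=\log(1+k/a)$. Partition $[0,1)$ into the intervals
$$J_x=\Big[\frac1L\log\Big(1+\frac{x-1}a\Big),\ \frac1L\log\Big(1+\frac xa\Big)\Big),\qquad x\in[k].$$
Their lengths satisfy $|J_x|\le1/(aL)$. Let $\mathcal T_q$ be the space of real trigonometric polynomials of period one, mean zero and degree at most $q$. For $H\in\mathcal T_q$, define
$$f_H(x)=\int_{J_x}(1+H(t))\,dt.$$

**Lemma A.1.** *If $H\in\mathcal T_q$ and $\|H\|_\infty\le1/\Phi_\ell(2\pi q/L)$, then $f_H\in\mathcal F_{k,\ell}$.*

*Proof.* Put $\omega=2\pi q/L$, $G_0(t)=H(t/L)$ and $G_j=G_{j-1}-G_{j-1}'/j$. We have $f_H(x)=\int_{x-1}^xF$, where
$$F(y)=\frac{1+G_0(\log(1+y/a))}{L(y+a)}.$$
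By induction,
$$(-1)^jF^{(j)}(y)=\frac{j!\,\big(1+G_j(\log(1+y/a))\big)}{L(y+a)^{j+1}}.$$
The Bernstein–Szegő inequality [7, §5.1] states that a real trigonometric polynomial $G$ of period $L$ and degree at most $q$ satisfies $G^2+(G'/\omega)^2\le\|G\|_\infty^2$. By the Cauchy–Schwarz inequality,
$$\|G_j\|_\infty\le(1+\omega^2/j^2)^{1/2}\|G_{j-1}\|_\infty.$$
So $\|G_j\|_\infty\le1$ for every $j\le\ell$. Now $\nabla^jf_H(x)$ is an average of values of $(-1)^jF^{(j)}$, and is therefore non-negative. Finally, $f_H$ sums to one because $H$ has mean zero. ∎

For $p\ge1$, let $\sigma_x$ be the $L_2$ norm of the orthogonal projection of $\mathbf 1_{J_x}$ onto $\mathcal T_p$, and put $S=\sum_x\sigma_x$. Explicitly,
$$\sigma_x^2=2\sum_{r=1}^p\frac{\sin^2(\pi r|J_x|)}{(\pi r)^2}.$$
Since $\operatorname{sinc}z=(\sin z)/z$ decreases on $[0,\pi]$,
$$S\ge\sqrt{2p}\,\operatorname{sinc}\Big(\frac{\pi p}{aL}\Big)\qquad\text{if }p\le aL.\tag{8}$$
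By Parseval's identity, we also have
$$\sigma_x^2\ge|J_x|(1-|J_x|)-1/p.\tag{9}$$

To retain the exact constant, we use the method of Ziv and Zakai [21], in the vector form of [4], in place of Assouad's lemma.

**Proposition A.2.** *Let $1\le p<q$ be integers, let $0<\gamma\le\min\{1/2,\,1/\Phi_\ell(2\pi q/L)\}$, and put*
$$\tau=\frac{\gamma(q-p)}{9q}\sqrt{\frac nq}.$$
*Then*
$$\mathcal R_n(\mathcal F_{k,\ell})\ge\frac{\min(\tau,1)\,S}{32\sqrt n}.$$
*Along any sequence with $\gamma\to0$ and $\tau\to\infty$,*
$$\mathcal R_n(\mathcal F_{k,\ell})\ge(1-o(1))\frac{S}{\sqrt{2\pi n}}.$$

*Proof.* We first construct a prior. Let $F_m(t)=\sum_{|r|<m}(1-|r|/m)e^{2\pi\mathrm irt}\ge0$ be the Fejér kernel. Consider the centered de la Vallée Poussin kernel
$$K=\frac{qF_q-pF_p}{q-p}-1.$$
It belongs to $\mathcal T_q$, and its Fourier coefficients equal one for $1\le|r|\le p$. With $Q=2q$, define
$$H_\theta(t)=\frac\varepsilon Q\sum_{i=1}^Q\theta_iK(t-i/Q),\qquad\varepsilon=\frac{\gamma(q-p)}{2q}.$$
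Averaging over the points $i/Q$ integrates trigonometric polynomials of degree less than $Q$ exactly. Hence, for $\theta\in[-1,1]^Q$,
$$\|H_\theta\|_\infty\le\varepsilon\Big(\frac{q+p}{q-p}+1\Big)=\gamma.$$
By Lemma A.1, $f_\theta=f_{H_\theta}$ then belongs to $\mathcal F_{k,\ell}$.

Give $\theta$ the density $\nu(\theta)=\prod_i\cos^2(\pi\theta_i/2)$ on this cube. Its coordinate scores are independent and centered, with variance $\pi^2$. The derivative of $\nu$ along a vector $v$ thus has $L_1$ norm at most $\pi\|v\|_2$, and so
$$\int\min\{\nu(\theta),\nu(\theta+v)\}\,d\theta\ge1-\tfrac\pi2\|v\|_2.\tag{10}$$

Next we record two testing bounds. Let $\beta_\gamma(u)$ be the infimum of $1-\mathrm{TV}$ between the $m$-fold products of two densities $1+H$ and $1+\tilde H$ on $[0,1)$. The infimum is over all $m,H,\tilde H$ with $\|H\|_\infty,\|\tilde H\|_\infty\le\gamma$ and $m\|H-\tilde H\|_2^2\le4u^2$. For a standard normal $Z$, we claim that
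$$\beta_\gamma(u)\ge1-2u,\qquad\liminf_{\gamma\to0}\beta_\gamma(u)\ge\mathbf P\{|Z|>u\}.\tag{11}$$
The Kullback–Leibler divergence of the products is at most $2m\|H-\tilde H\|_2^2\le8u^2$. Pinsker's inequality gives the first bound.

For the second, take any sequence of admissible choices with $\gamma\to0$, and pass to a subsequence on which $m\|H-\tilde H\|_2^2\to4z^2$ with $0\le z\le u$. Under $1+H$, the variable $\xi=(\tilde H-H)/(1+H)$ is centered and bounded by $4\gamma$, and $m\mathbf E\xi^2\to4z^2$. By Chebyshev's inequality, $\sum_{i\le m}\xi_i^2\to4z^2$ in probability. By Lindeberg's theorem, the log-likelihood ratio $Y=\sum_{i\le m}\log(1+\xi_i)$ then converges in law to $N(-2z^2,4z^2)$. So
$$1-\mathrm{TV}=\mathbf E\min(1,e^Y)\to\mathbf P\{|Z|>z\},$$
which proves (11).

Now fix an estimate $\hat f_n$, a point $x\in[k]$ and $u>0$. Choose $\psi\in\mathcal T_p$ with $\|\psi\|_2=1$ and $\int_{J_x}\psi=\sigma_x$. Put $v_i=2u\,\psi(i/Q)/(\varepsilon\sqrt n)$. Exactness of the quadrature gives
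$$H_{\theta+v}=H_\theta+\frac{2u\psi}{\sqrt n},\qquad\frac\pi2\|v\|_2=\frac{\pi u}{\varepsilon}\sqrt{\frac Qn}\le\frac u\tau.$$
With $t=u\sigma_x/\sqrt n$, we have $f_{\theta+v}(x)=f_\theta(x)+2t$. Let $E_\theta$ be the event $\{\hat f_n(x)\ge f_\theta(x)+t\}$. Under the prior,
$$\begin{aligned}\mathbf P\{|\hat f_n(x)-f_\theta(x)|\ge t\}&\ge\int\big(\nu(\theta)\mathbf P_\theta(E_\theta)+\nu(\theta+v)\mathbf P_{\theta+v}(E_\theta^c)\big)\,d\theta\\&\ge(1-u/\tau)_+\,\beta_\gamma(u).\end{aligned}$$
The last step uses (10), and the fact that a sample from $f_H$ is a function of a sample from $1+H$. Integrating over $u$ and summing over $x$ gives
$$\mathcal R_n(\mathcal F_{k,\ell})\ge\frac S{2\sqrt n}\int_0^\tau(1-u/\tau)\,\beta_\gamma(u)\,du.$$
By (11), the integrand is at least $1/4$ for $u\le\min(\tau,1)/4$, which proves the first assertion. If $\gamma\to0$ and $\tau\to\infty$, then (11) and Fatou's lemma show that the integral has lower limit at least $\mathbf E|Z|=\sqrt{2/\pi}$. ∎

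### A.1. Proof of the lower bound in Theorem 2.1

Take
$$a=\min\{\max(\omega_*,2),k\},\qquad p=\lceil aL/(8\pi)\rceil,\qquad q=2p.$$
Since $2\le a\le k$, we have $L\ge\log2$, and so
$$\frac{2\pi q}L\le\frac a2+19\le\max(\omega_*,38),\qquad\frac p{aL}\le\frac1{8\pi}+\frac1{2\log2}<0.8.$$
The first inequality shows that $\gamma=\rho/\Phi_\infty(38)$ is admissible in Proposition A.2. The second, with (8), gives $S\gtrsim\sqrt p$. By (1), $p\gtrsim D(a)\gtrsim D(\omega_*)=n\rho^2$. Therefore
$$\mathcal R_n(\mathcal F_{k,\ell})\gtrsim\min\{\gamma,\sqrt{p/n}\}\gtrsim\rho.\qquad∎$$

### A.2. Proof of the lower bound in Theorem 2.2

Fix $\eta\in(0,1/4)$. In case (ii), take
$$a=\frac{\omega_*}\eta,\qquad q=\Big\lfloor\frac{(1-\eta)\omega_*L}{2\pi}\Big\rfloor,\qquad p=\lfloor(1-\eta)q\rfloor,\qquad\gamma=\frac1{\Phi_\ell((1-\eta)\omega_*)}.$$
Then $L\sim\log(k/\omega_*)$, $2q\sim(1-\eta)n\rho^2$ and $2p\sim(1-\eta)^2n\rho^2$. We have $\gamma\to0$, while $\gamma/\rho\to\infty$ by (3). Hence $\tau\to\infty$. Since $\pi p/(aL)\le\eta/2$, Proposition A.2 and (8) give
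$$\liminf\frac{\mathcal R_n(\mathcal F_{k,\ell})}\rho\ge\frac{(1-\eta)\operatorname{sinc}(\eta/2)}{\sqrt{2\pi}}.$$

In case (i), take
$$a=k/\eta,\qquad p=\lceil k/\eta\rceil,\qquad q=2p,\qquad\gamma=1/\Phi_\ell\big(\sqrt{k\omega_*}\big).$$
Here $L=\log(1+\eta)$, so $2\pi q/L=O(k)=o(\sqrt{k\omega_*})$. Also $\gamma\to0$, so $\gamma$ is eventually admissible. The first factor of $\Phi_\ell$ gives
$$\frac{\gamma^2}{\rho^2}\ge\frac{1+\omega_*^2}{1+k\omega_*}\to\infty.$$
As $n\rho^2\sim k-1$, it follows that $\tau\to\infty$.

Every $J_x$ has length at least $1/((1+\eta)k)$. By (9),
$$\sigma_x^2\ge\frac{k-1}{(1+\eta)^2k^2}-\frac\eta k\ge(1-4\eta)\frac{k-1}{k^2}.$$
Thus $S\ge\sqrt{(1-4\eta)(k-1)}$, and Proposition A.2 gives $\liminf\mathcal R_n(\mathcal F_{k,\ell})/\rho\ge\sqrt{(1-4\eta)/(2\pi)}$.

In both cases, let $\eta\to0$. ∎

## Appendix B. Explicit forms of the rate

*Proof of Corollary 2.3.* Clearly $\rho\le\min\{1,\sqrt{k/n}\}$. By monotonicity, for every $\omega>0$,
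$$\rho\le\max\big\{\sqrt{D(\omega)/n},\ 1/\Phi_\ell(\omega)\big\}.$$
For $s\le\ell$, put $y_s=k/(sn^{1/(2s+1)})$ and $L_s=\log(2+y_s)$, and take $\omega=s(n/L_s)^{1/(2s+1)}$. By (2), $1/\Phi_\ell(\omega)\le r_s$. Since $k/\omega\le y_s(2+y_s)$, (1) gives $D(\omega)/n\le2\omega L_s/n=2r_s^2$. So $\rho\le\sqrt2\,r_s$.

Conversely, $\rho\gtrsim1$ if $\omega_*\le1$, and $\rho\gtrsim\sqrt{k/n}$ if $\omega_*\ge k$. Otherwise, let $s=\min(\ell,\lfloor\omega_*\rfloor)$ and $L=\log(1+k/\omega_*)\ge\log2$. Taking $(2s+1)$-th roots in the equation defining $\omega_*$, and using (1)–(3), we find
$$\omega_*\asymp s(n/L)^{1/(2s+1)}.$$
Hence $k/\omega_*\gtrsim\max(1,y_s)$, so $L\gtrsim L_s$. It follows that $\rho^2\asymp\omega_*L/n\gtrsim r_s^2$. Now apply Theorem 2.1. ∎

*Proof of Corollary 2.4.* If $\omega_*\le\ell$, then $\rho\ge1/\Phi_\ell(\ell)$. If $\ell<\omega_*<k$, the preceding lower bound has $s=\ell$. Therefore $\rho$ equals $\min\{1,\sqrt{k/n},r_\ell\}$ within factors depending on $\ell$.

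Within such factors, $r_\ell$ equals $(\log(2+y)/n)^{\ell/(2\ell+1)}$, while $\sqrt{k/n}=\sqrt y\,n^{-\ell/(2\ell+1)}$. Comparing the three terms in each range of $y$ gives the claim. ∎

*Proof of Corollary 2.5.* Put $L=\log(1+\pi(k-1)/\omega_*)$, so that
$$\omega_*\Phi_\ell(\omega_*)^2=\frac{\pi n}L,\qquad\frac{\rho^2}{2\pi}=\frac{\omega_*L}{2\pi^2n}.\tag{12}$$
If $\omega_*$ were bounded along a subsequence, then $n=O(\log k)$ along it. So $\omega_*\to\infty$, and eventually $\Phi_\ell(\omega_*)^2\le n/D(1)\lesssim n$. By Theorem 2.2, it remains to check that $k/\omega_*\to\infty$ and to find equivalents of $\omega_*$ and $L$.

In (a), the last bound gives $\omega_*=O(\log n)$, so $k/\omega_*\to\infty$. The first equation of (12) reads $\sinh(\pi\omega_*)=\pi^2n/L$, whence $\pi\omega_*=\log(n/L)+O(1)$.

- Along terms with $k\le n$, we have $1\le L=O(\log n)$ eventually. So $\pi\omega_*\sim\log n\sim\Lambda$ and $L\sim\log(k/\log n)$.
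- Along terms with $k>n$, we have $L\sim\log k\sim\log(k/\log n)$, and again $\pi\omega_*\sim\Lambda$.

In (b) and (c), $\ell\to\infty$. By (2), $(\omega_*/s)^{2s}\lesssim n$ eventually for each fixed $s$, so $\omega_*=n^{o(1)}$. Hence $k/\omega_*\to\infty$ and $L\sim\log k$.

Pass to a subsequence along which $\omega_*/\ell\to u\in[0,\infty]$. By (12) and convergence of Riemann sums,
$$\frac\Lambda\ell\to\int_0^1\log\Big(1+\frac{u^2}{t^2}\Big)dt=\log(1+u^2)+2u\arctan(1/u).$$
This function of $u$ is an increasing bijection of $[0,\infty]$, which proves (c). In (b), it forces $u=\infty$. Then $\Phi_\ell(\omega_*)=e^{o(\ell)}\omega_*^\ell/\ell!$, and (12) with Stirling's formula gives
$$\omega_*\sim\frac\ell e\Big(\frac n{\log k}\Big)^{1/(2\ell+1)}.\qquad∎$$
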